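\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\LCS}{\mathrm{LCS}}

\title{A short proof that a biased random modification implies linear variance
for the LCS of two sequences of i.i.d.\ blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Waterman conjectured that the length of the Longest Common
Subsequence (LCS) of two independent random strings of length $n$ has variance
of order $n$. Matzinger and Torres studied binary strings whose block lengths
are i.i.d.\ and uniform on $\{l-1,l,l+1\}$. They proved that the variance has
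this order provided that a certain random modification of two blocks has, with
high probability, an expected effect on the LCS bounded below by a positive
constant. We give a short, self-contained proof of this implication. The lower
bound follows from one counting identity, the Cauchy--Schwarz inequality and
the law of large numbers. It has an explicit constant, and it requires only
that the mean effect of the modification stay away from zero.
\end{abstract}

\section{The model and the main results}

For finite strings $x$ and $y$, let $|\LCS(x,y)|$ be the largest length of a
string which is a subsequence of both. A \emph{block} of a string is a maximal
run of equal symbols.

Fix an integer $l\ge2$, so that the block lengths $l-1,l,l+1$ are positive.
Let $X^\infty=X_1X_2\ldots$ be the binary sequence which starts with a fair
bit and whose successive blocks have lengths $B_1,B_2,\ldots$, where the $B_i$
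are uniform on $\{l-1,l,l+1\}$ and independent of each other and of $X_1$. Let
$Y^\infty$ be an independent copy of $X^\infty$. Put
\[
X:=X_1\ldots X_n,\qquad Y:=Y_1\ldots Y_n,\qquad L_n:=|\LCS(X,Y)|.
\]
The \emph{random modification} selects in $X$, uniformly and independently, one
block of length $l-1$ and one block of length $l+1$, and gives both of them
length $l$. Call the result $\tilde X$, with $\tilde X:=X$ if there is no such
pair, and put $\tilde L_n:=|\LCS(\tilde X,Y)|$. The last block of $X$ may be
only a piece of a block of $X^\infty$, and in that case it is disregarded in
\cite[Example 2.1]{MT}. Everything below holds with this convention, and also
if the last block is always admitted or never admitted.

Our purpose is to give a simpler proof of the main result of Matzinger and
Torres \cite[Theorem 1.2]{MT}. It says that a bias in this modification forces
the order of fluctuation conjectured by Waterman \cite{W}.

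\begin{theorem}[Matzinger and Torres]\label{main}
Suppose that for some constants $\epsilon,\alpha>0$ and all large $n$,
\begin{equation}\label{bias}
\Prob\bigl(\,\E[\tilde L_n-L_n\mid X,Y]\ge\epsilon\,\bigr)\ge1-\exp(-n^\alpha).
\end{equation}
Then $\VAR[L_n]=\Theta(n)$.
\end{theorem}

The verification of \eqref{bias} for large $l$ is a separate problem. It is
treated in \cite{MT1,T} and is not our subject here. We obtain
Theorem~\ref{main} from the following estimate, which does not assume
\eqref{bias}.

\begin{theorem}\label{quant}
In the above model, with $l\ge2$ fixed, let $\delta_n:=\E[\tilde L_n-L_n]$.
Then, as $n\to\infty$,
\begin{equation}\label{bounds}
\Bigl(\frac{\delta_n^2}{18\,l}-o(1)\Bigr)\,n\;\le\;\VAR[L_n]\;\le\;4n+(l+1)^2 .
\end{equation}
\end{theorem}

The proof in \cite{MT} conditions on the numbers of blocks of each length,
couples the conditional laws by iterating the modification, and uses martingale
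concentration to show that the LCS grows linearly along this coupling. The
simplest earlier proof we know is that of Lember, Matzinger and Torres
\cite{LMT}, who also treat other models. They remove the martingale step by
working with conditional expectations. Their proof still needs a set of typical
block counts, a local limit estimate for the probability of each point of this
set, and a lower bound for a conditional variance of the counts. None of these
steps is needed here. Instead we compute exactly the covariance of $L_n$ with
one quadratic polynomial $W$ in the block counts. The same identity gives the
mean and the variance of $W$.

The ingredients have the following sources. The count of the ways to do and to
undo a modification appears in the proof of \cite[Lemma 2.5]{MT}, where it
serves to identify conditional laws. Bounding a variance from below by a
covariance identity and the Cauchy--Schwarz inequality is the Cram\'er--Rao
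method; see Chapman and Robbins \cite{CR} and Cacoullos \cite{C} for versions
with finite differences. For strings with independent letters, Deslandes and
Houdr\'e \cite[Section 4]{DH} work in a similar spirit, bounding the variance
of the LCS from below by the mean effect of replacing one letter. The upper
bound is Steele's argument \cite{S}, applied to blocks in place of letters. It
uses the following standard consequence of the Efron--Stein inequality.

\begin{theorem}[see \cite{S}]\label{ES}
Let $F$ be a function of finitely many independent random variables, each
taking finitely many values. If changing the $i$-th variable alone changes $F$
by at most $c_i$, then $\VAR[F]\le\frac12\sum_i c_i^2$.
\end{theorem}

\section{From the random modification to the fluctuation}

We use only one property of the LCS. Deleting a symbol from $x$ lowers
$|\LCS(x,y)|$ by $0$ or $1$, and inserting a symbol raises it by $0$ or $1$. So
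if $x'$ comes from $x$ by one deletion and one insertion, then
\begin{equation}\label{lip}
-1\le|\LCS(x',y)|-|\LCS(x,y)|\le1 .
\end{equation}
In particular $|\tilde L_n-L_n|\le1$.

\subsection{The random modification and the variable $W$}

Call every block of a finite string \emph{inner}, except the last one. Let
$\Omega_n$ be the set of possible values of $X$. It consists of the binary
strings of length $n$ whose inner blocks have lengths in $\{l-1,l,l+1\}$ and
whose last block has length at most $l+1$. If $x\in\Omega_n$ has $t$ inner
blocks and a last block of length $r$, then
\begin{equation}\label{law}
p(x):=\Prob(X=x)=\tfrac12\,3^{-t}\,\Prob(B_1\ge r).
\end{equation}
Let $a(x)$, $b(x)$ and $c(x)$ be the numbers of inner blocks of $x$ of length
$l-1$, $l$ and $l+1$ respectively, and define
\[
W:=b(b-1)-ac .
\]
When used as random variables, $a,b,c$ and $W$ are evaluated at $X$.

For $x\in\Omega_n$, draw an arrow $x\to x'$ if $x'$ is obtained from $x$ by
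giving length $l$ to one inner block of length $l-1$ and to one inner block of
length $l+1$. This preserves $n$, $t$ and $r$. Hence $x'\in\Omega_n$, and
$p(x')=p(x)$ by \eqref{law}.

\begin{example}
For $l=2$ and $n=5$, the only arrows between strings starting with $0$ are
$01110\to00110$ and $00010\to00110$. Each of these three strings has
probability $1/18$. The value of $W$ is $-1$ at the two starting points and $2$
at the common end point. In general, $W$ is the number of incoming arrows minus
the number of outgoing arrows.
\end{example}

\begin{lemma}\label{parts}
For every function $f:\Omega_n\to\mathbb R$,
\begin{equation}\label{identity}
\E[\,Wf(X)\,]=\E\Bigl[\;\sum_{x':\,X\to x'}\bigl(f(x')-f(X)\bigr)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Exactly $a(x)c(x)$ arrows leave $x$. Exactly $b(x)(b(x)-1)$ arrows enter $x$,
because to reverse an arrow we choose one inner block of length $l$ to shorten
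and another one to lengthen. Since $p$ has the same value at both ends of an
arrow, the right side of \eqref{identity} equals
\[
\sum_{x\to x'}p(x')f(x')-\sum_{x\to x'}p(x)f(x)
=\sum_{x\in\Omega_n}p(x)f(x)\bigl[\,b(x)(b(x)-1)-a(x)c(x)\,\bigr].\qedhere
\]
\end{proof}

We apply the lemma three times. First, $f=1$ gives $\E[W]=0$.

Second, take $f=W$. Each of the $ac$ arrows leaving $X$ turns $(a,b,c)$ into
$(a-1,b+2,c-1)$, and so increases $W$ by $(4b+2)+(a+c-1)$. Therefore
\begin{equation}\label{second}
\E[W^2]=\E[\,ac\,(a+4b+c+1)\,].
\end{equation}

Third, take $f=|\LCS(\cdot\,,y)|$ and average over the value $y$ of $Y$, which
is independent of $X$. This gives $\E[WL_n]=\E[ac\,\Delta]$, where $\Delta$ is
the average of $|\LCS(x',Y)|-L_n$ over the $ac$ arrows $X\to x'$, and
$\Delta:=0$ if $ac=0$. Note that $|\Delta|\le1$ by \eqref{lip}. As $\E[W]=0$,
the Cauchy--Schwarz inequality yields
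\begin{equation}\label{CS}
\bigl(\E[ac\,\Delta]\bigr)^2
=\bigl(\E[\,W(L_n-\E[L_n])\,]\bigr)^2
\le\E[W^2]\,\VAR[L_n].
\end{equation}

\subsection{The size of the fluctuation}

\begin{proof}[Proof of the lower bound in Theorem \ref{quant}]
Let $T=a+b+c$ be the number of inner blocks of $X$. Then $B_1+\dots+B_T$ lies
between $n-l-1$ and $n$. So $T\to\infty$, and the strong law of large numbers
gives $n/T\to l$ and $a/T,\,b/T,\,c/T\to1/3$ almost surely. Thus
\begin{equation}\label{LLN}
\frac an,\ \frac bn,\ \frac cn\ \longrightarrow\ \theta:=\frac1{3l}
\qquad\text{almost surely.}
\end{equation}

Next we compare $\E[\Delta]$ with $\delta_n$. Suppose that $ac>0$. Given
$X^\infty$ and $Y$, the modification selects the last block of $X$ with
probability at most $1/(1+\min(a,c))$, and conditionally on not doing so it
follows a uniformly chosen arrow. Since $\Delta$ and $\tilde L_n-L_n$ lie in
$[-1,1]$,
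\[
\bigl|\,\E[\tilde L_n-L_n\mid X^\infty,Y]-\Delta\,\bigr|\le\frac{2}{1+\min(a,c)}.
\]
This is trivially true when $ac=0$ as well. By \eqref{LLN} and bounded
convergence, $\E[\Delta]=\delta_n+o(1)$.

The ratios in \eqref{LLN} lie in $[0,1]$, so bounded convergence and
\eqref{second} also give
\[
\E[ac\,\Delta]=\bigl(\theta^2\delta_n+o(1)\bigr)n^2,\qquad
\E[W^2]=\bigl(6\theta^3+o(1)\bigr)n^3 .
\]
Inserting these in \eqref{CS} and using $|\delta_n|\le1$, we get
$\VAR[L_n]\ge(\theta\delta_n^2/6-o(1))\,n$, where $\theta/6=1/(18\,l)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{quant}]
Write $X^\infty=0^{A_0}1^{A_1}0^{A_2}\cdots$, where the exponents are the block
lengths, except that $A_0=0$ when $X_1=1$. Whatever the value of $A_0$, the
variables $A_1,A_2,\ldots$ are i.i.d.\ and uniform on $\{l-1,l,l+1\}$. So
$A_0,\ldots,A_n$ are independent, and they determine $X$.

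Raising one exponent by $1$ either leaves the first $n$ symbols unchanged, or
inserts one symbol among them and pushes out the last one. By \eqref{lip},
changing $A_0$ therefore changes $L_n$ by at most $l+1$, and changing any other
$A_i$ changes it by at most $2$. The same holds for the exponents of
$Y^\infty$. Theorem~\ref{ES} gives $\VAR[L_n]\le(l+1)^2+4n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\tilde L_n-L_n\ge-1$, assumption \eqref{bias} implies that, for large $n$,
\[
\delta_n\ge\epsilon\bigl(1-\exp(-n^\alpha)\bigr)-\exp(-n^\alpha)=\epsilon-o(1).
\]
By \eqref{bounds}, $\VAR[L_n]$ lies between $\epsilon^2n/(19\,l)$ and $5n$ for
all large $n$.
\end{proof}

\end{document}
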